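# Ward's hierarchical clustering and its worst-case error under moment conditions for two high-dimensional populations

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Agglomerative hierarchical clustering summarizes a sample by a dendrogram, and it is routinely applied to high-dimension, low-sample-size (HDLSS) data. For such data the dendrogram reflects the variances of the populations as well as their means. Borysov et al. [2] described the possible behaviors for two populations. Kimes et al. [7] analyzed Ward's linkage for two spherical Gaussian populations. Egashira et al. [3] found the boundary between recovery and chaining for a fixed sample size, under one moment condition on inner products and one on squared norms. Egashira et al. [4] also considered growing sample sizes and several populations. Großwendt et al. [6] proved that Ward's method recovers well-separated, balanced clusters. Zhao et al. [12] and Even et al. [5] proved exact recovery of Gaussian mixtures by Ward's and single linkage, respectively. Balcan et al. [1] and Sarkar and Ghosh [10] obtained robustness by changing the algorithm or the dissimilarity. To our knowledge, no sharp bound is known for the number of observations that Ward's method misplaces under moment conditions alone.

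In this paper, we determine how far the two moment conditions of [3] can be taken for Ward's linkage when the sample size $n$ grows. Let $\Delta$ be the squared distance between the two means. Let $V$ be the larger trace of the squared covariance matrices, and let $K$ be the larger variance of the squared norm of a centered observation. Suppose the populations lie a fixed relative margin inside the recovery side of the boundary in [3]. We show that one merge in Ward's dendrogram separates them up to

$$O_P\Big(1+\frac{n^2V}{\Delta^2}+\Big(\frac{nK}{\Delta^2}\Big)^{1/3}\Big)$$

observations, provided both samples are large compared with this quantity. We construct examples showing that both terms are optimal in the worst case.

For balanced samples with equal covariance traces, the weakest conditions on $V$ and $K$ that guarantee a vanishing error rate are therefore $nV/\Delta^2\to0$ and $K/(n\Delta)^2\to0$. The first condition of [3] must be strengthened by a factor $n$, whereas the second can be weakened by a factor $n^2$. Single and average linkage admit no such weakening.

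## 2 Formulation of Hierarchical Clustering

### 2.1 Hierarchical clustering

The algorithm starts from singletons and repeatedly merges a pair of clusters that minimizes a linkage function, with ties broken arbitrarily. The successive partitions are called *stages*, and a *cluster* is a member of some stage. Any two clusters are nested or disjoint. The two clusters joined by a merge are its *participants*.

### 2.2 Linkage function

Let $A$ and $B$ be disjoint sets of observations with sizes $a,b$ and means $\bar{\boldsymbol x}_A,\bar{\boldsymbol x}_B$. Single and average linkage take $D(A,B)$ to be the minimum and the mean of the Euclidean distances between $A$ and $B$. Ward's linkage [11] is $D=\sqrt{2w}$, where

$$w(A,B)=\omega\,\|\bar{\boldsymbol x}_A-\bar{\boldsymbol x}_B\|^2,\qquad \omega=\frac{ab}{a+b}\in\Big[\frac{\min(a,b)}2,\ \min(a,b)\Big].$$

We call $w(A,B)$ the *height* of a Ward merge.

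All three linkages are reducible: when $A$ and $B$ are merged, every other current cluster $B'$ satisfies $D(A\cup B,B')\ge\min\{D(A,B'),D(B,B')\}$. For Ward's linkage this follows from the Lance–Williams recurrence [8]. In particular, successive heights are nondecreasing; see also [6, Corollary 6].

## 3 Asymptotic behaviors

We draw independent i.i.d. samples of sizes $n_1,n_2$ from $d$-variate populations $\Pi_1,\Pi_2$, and put $n=n_1+n_2$. The means are $\boldsymbol\mu_k$ and the covariance matrices are $\boldsymbol\Sigma_k$, labeled so that $\mathrm{tr}(\boldsymbol\Sigma_1)\le\mathrm{tr}(\boldsymbol\Sigma_2)$. We allow $r$ exceptions in the behaviors (A) and (B) of [2, 3].

**(A$_r$):** Some merge has participants $A_1,A_2$ such that, apart from at most $r$ observations in all, every observation from $\Pi_k$ belongs to $A_k$ for $k=1,2$.

**(B$_r$):** There is a cluster $A$ such that, apart from at most $r$ observations in all, every observation from $\Pi_1$ belongs to $A$ and every observation from $\Pi_2$ is merged as a singleton with a cluster containing $A$.

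The case $r=0$ gives (A) and (B). Put

$$\Delta=\|\boldsymbol\mu_1-\boldsymbol\mu_2\|^2,\qquad \Delta_\Sigma=\mathrm{tr}(\boldsymbol\Sigma_2)-\mathrm{tr}(\boldsymbol\Sigma_1),\qquad \Delta_*=\max\{\Delta,\Delta_\Sigma/n_1\},$$

$$V=\max_k\mathrm{tr}(\boldsymbol\Sigma_k^2),\qquad K=\max_k\mathrm{Var}_{\Pi_k}\big[\|\boldsymbol x-\boldsymbol\mu_k\|^2\big]\in[0,\infty].$$

We assume $\Delta_*>0$ and define

$$\Lambda=1+\frac{n^2V}{\Delta_*^2}+\min\Big\{\Big(\frac{nK}{\Delta_*^2}\Big)^{1/3},\ \Big(\frac{n\,\mathrm{tr}(\boldsymbol\Sigma_2)}{\Delta_*}\Big)^{1/2}\Big\}.$$

**Theorem 3.1.** *For each $\kappa\in(0,1)$ there is a constant $C=C(\kappa)$ with the following property. Let $u\ge1$ and $r=Cu\Lambda$, assume $\min(n_1,n_2)\ge r$, and use Ward's linkage.*

(1) *If $\Delta_\Sigma\le(1-\kappa)n_1\Delta$, then (A$_r$) has probability at least $1-6u^{-1/2}$.*

(2) *If $n_1\Delta\le(1-\kappa)\Delta_\Sigma$ and $n_1\ge\kappa n$, then (B$_r$) has probability at least $1-6u^{-1/2}$.*

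The dimension is arbitrary. We have not tried to make $C$ small. For sequences of populations we consider the following assumptions:

**(C-i):** $nV/\Delta_*^2\to0$;

**(C-ii):** $K/(n\Delta_*)^2\to0$ or $\mathrm{tr}(\boldsymbol\Sigma_2)/(n\Delta_*)\to0$.

**Corollary 3.1.** *Let $n\to\infty$ with $n_1/n$ bounded away from $0$ and $1$. Assume (C-i) and (C-ii), and use Ward's linkage. Then the following hold for some $r=o(n)$.*

(1) *If $\limsup\Delta_\Sigma/(n_1\Delta)<1$, the probability of (A$_r$) tends to $1$. If also $K/(n\Delta^2)\to0$, the merge in (A$_r$) can be taken to be the last one.*

(2) *If $\liminf\Delta_\Sigma/(n_1\Delta)>1$, the probability of (B$_r$) tends to $1$.*

The boundary is that of [3, Theorem 3.2]. That theorem gives $r=0$ for fixed $n$ under (A-i) $V/\Delta_M^2\to0$, (A-ii) $K/\Delta_M^2\to0$ and regularity conditions, where $\Delta_M=\max\{\Delta,\Delta_\Sigma\}$. Since $n\Delta_*\ge\Delta_M$, (A-ii) always implies (C-ii).

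Assumption (C-ii) does not require the norms to concentrate. For example, take multivariate $t$ populations with a fixed number $\nu>2$ of degrees of freedom, identity covariance and $\Delta\asymp d$. Then (A-ii) fails, but (C-i) and (C-ii) hold whenever $n\to\infty$ and $n/d\to0$.

We next give the lower bounds.

**Theorem 3.2.** *Let $n_1=n_2=n/2$, and let $\ell\to\infty$ with $\ell\le n/2$. For each item below there are populations, with $\Pi_2$ a translate of $\Pi_1$, that satisfy the stated bounds and for which the stated failure has probability tending to $1$.*

(1) *$K=0$ and $n^2V/\Delta^2\le\ell$. Behavior (A$_{\ell/20}$) fails for single, average and Ward's linkage.*

(2) *$n^2V/\Delta^2\le1$, $nK/\Delta^2\le\ell^3$ and $\mathrm{tr}(\boldsymbol\Sigma_2)/\Delta\le\ell$. Behavior (A$_{\ell/20}$) fails for Ward's linkage.*

(3) *$n^2V/\Delta^2\le1$ and $nK/\Delta^2\le\ell$. Behavior (A$_{\ell/20}$) fails for average linkage, and (A$_{n/2-2}$) fails for single linkage.*

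Items (1) and (2) show that the dependence on $V$ and $K$ in Theorem 3.1(1) is optimal up to constants. They also show that these moments cannot guarantee exact recovery once $n^2V/\Delta^2$ or $nK/\Delta^2$ diverges. Taking $\ell=cn$ shows that none of the limits in (C-i) and (C-ii) can be replaced by a small positive upper bound.

Item (3) separates Ward's linkage from the other two. On the same data, Ward's linkage misplaces $O_P(\ell^{1/3})$ observations, average linkage more than $\ell/20$, and single linkage about half of the sample.

This optimality is over all populations and is attained at $\Delta_\Sigma=0$. We do not claim it for a particular family such as the Gaussian one, or for Theorem 3.1(2).

## 4 Proofs

### 4.1 A deterministic statement

Rescale so that $\Delta_*=1$, and write $T_k=\mathrm{tr}(\boldsymbol\Sigma_k)$ and $\delta=T_2-T_1$. Then $\Delta\le1$ and $\delta\le n_1$. Index the observations by $I_1\cup I_2$ according to their population. Choose a unit vector $\boldsymbol e$ with $\boldsymbol\mu_2-\boldsymbol\mu_1=\sqrt\Delta\,\boldsymbol e$. For $i\in I_k$ put

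$$\boldsymbol z_i=\boldsymbol x_i-\boldsymbol\mu_k,\qquad t_i=\|\boldsymbol z_i\|^2,\qquad t_i^0=T_k,\qquad \xi_i=\langle\boldsymbol z_i,\boldsymbol e\rangle.$$

Let $E_{ij}=\langle\boldsymbol z_i,\boldsymbol z_j\rangle$ for $i\ne j$, and $E_{ii}=0$.

**Proposition 4.1.** *There is $C_0=C_0(\kappa)$ with the following property. Suppose that $\lambda\ge1$, $\min(n_1,n_2)\ge C_0\lambda$ and*

$$\|E\|_F^2+\|\xi\|^4\le\lambda,\qquad \sum_i\big(|t_i-t_i^0|-\lambda\big)_+\le\lambda^2. \tag{4.1}$$

*Then Ward's linkage has behavior (A$_r$) in case (1) of Theorem 3.1 and (B$_r$) in case (2), with $r=O(\lambda)$. In case (1), the merge is the last one if $\max_it_i\le T_2+\kappa\min(n_1,n_2)/10$.*

Throughout, the constants in $O(\cdot)$ depend only on $\kappa$. They do not depend on $C_0$, which is chosen last.

*Proof of Theorem 3.1 and Corollary 3.1.* Take $\lambda=u\Lambda$. We have $\mathbb E\|E\|_F^2\le n^2V$ and $\mathbb E\|\xi\|^2\le n\sqrt V$. Since $(|y|-\lambda)_+\le\min\{y^2/(4\lambda),|y|\}$, the sum in (4.1) has mean at most $\min\{nK/(4\lambda),2nT_2\}$. By Markov's inequality, (4.1) fails with probability at most $2/u+\sqrt{2/u}+2/u^2\le6u^{-1/2}$. This proves the theorem.

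Under (C-i) and (C-ii) we have $\Lambda=o(n)$, so we may let $u\to\infty$ with $u\Lambda=o(n)$. By Chebyshev's inequality, the bound on $\max_it_i$ fails with probability at most $100nK/(\kappa\min(n_1,n_2))^2$. This proves the corollary. ∎

Sections 4.2–4.5 prove Proposition 4.1.

### 4.2 Preliminary estimates

For a set $A$ of size $a$, put $p_A=|A\cap I_2|/a$. Let $\tau_A,\bar\xi_A,\bar{\boldsymbol z}_A$ be the averages of $t_i,\xi_i,\boldsymbol z_i$ over $A$. For disjoint $A,B$, define the unit vector $v=\sqrt\omega\,(1_A/a-1_B/b)$ and

$$s=\Delta\omega(p_A-p_B)^2,\qquad \tau(A,B)=\sum_it_iv_i^2=\frac{b\tau_A+a\tau_B}{a+b},\qquad \varepsilon=|v^TEv|+(v^T\xi)^2.$$

Expanding $w=\|\sum_iv_i\boldsymbol x_i\|^2$ gives $w=s\pm2\sqrt s\,(v^T\xi)+\tau(A,B)+v^TEv$. Hence

$$|w-s-\tau(A,B)|\le\gamma s+\varepsilon/\gamma\qquad(0<\gamma\le1). \tag{4.2}$$

Every pair has $\varepsilon\le2\lambda$, so that

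$$\tau(A,B)-2\lambda\le w\le2s+\tau(A,B)+2\lambda. \tag{4.3}$$

As in the analysis of variance, the vectors $v$ of distinct merges are orthonormal, and so are the matrices $vv^T$. Bessel's inequality and (4.1) give

$$\sum_{\text{merges}}\varepsilon^2\le2\lambda. \tag{4.4}$$

For every real $h$ we have the identity

$$h-\tau(A,B)=\omega\Big(\frac{h-\tau_A}{a}+\frac{h-\tau_B}{b}\Big). \tag{4.5}$$

Let $m(A)=\min_k|A\cap I_k|$ be the number of minority points of $A$. If $A$ and $B$ have the same majority, then $|p_A-p_B|\le\max\{m(A)/a,m(B)/b\}$, and therefore

$$s\le\max\{m(A),m(B)\}. \tag{4.6}$$

We often use two facts about a family of clusters. Its maximal members are disjoint. Also, the number of merges with a participant in the family is at most the size of the union of the family.

Fix $\eta=\kappa^3/40$. Call a cluster *typical* if

$$|\tau_A-T_1-p_A\delta|\le2\lambda\quad\text{and}\quad|\bar\xi_A|\le\eta.$$

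Let $Z$ be the union of the atypical clusters. Each of them satisfies $\lambda a<\sum_{i\in A}(|t_i-t_i^0|-\lambda)_+$ or $\eta^2a<\sum_{i\in A}\xi_i^2$. Summing over the maximal ones gives $|Z|=O(\lambda)$.

Call a merge of $B$ and $B'$ *regular* if both are typical and $|\langle\bar{\boldsymbol z}_B,\bar{\boldsymbol z}_{B'}\rangle|\le\eta$. If the last condition fails, the block $B\times B'$ contains an entry with $|E_{ij}|>\eta$. Distinct merges have disjoint blocks. So the number $N$ of irregular merges satisfies $N\le|Z|+\lambda/\eta^2=O(\lambda)$.

**Lemma 4.1.** *If $B$ and $B'$ undergo a regular merge at height $h$, every other current cluster $A$ satisfies*

$$h-\tau_A\le a\Delta(p_A-p_B)(p_A-p_{B'})+3\eta a+5\sqrt{a\lambda}.$$

*Proof.* We have $w(A,B)\ge h$, $w(A,B')\ge h$ and $w(B,B')=h$. By polarization,

$$\langle\bar{\boldsymbol x}_A-\bar{\boldsymbol x}_B,\ \bar{\boldsymbol x}_A-\bar{\boldsymbol x}_{B'}\rangle\ge h/a.$$

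By regularity, the left side is at most

$$\Delta(p_A-p_B)(p_A-p_{B'})+2|\bar\xi_A|+3\eta+\|\bar{\boldsymbol z}_A\|^2+|\langle\bar{\boldsymbol z}_A,\bar{\boldsymbol z}_B\rangle|+|\langle\bar{\boldsymbol z}_A,\bar{\boldsymbol z}_{B'}\rangle|.$$

By (4.1), $a\|\bar{\boldsymbol z}_A\|^2\le\tau_A+\sqrt\lambda$, while $|\bar\xi_A|$ and each of the last two terms are at most $\sqrt{\lambda/a}$. ∎

Fix $C_1=C_1(\kappa)$ such that $C_1\lambda/4>4N+8\lambda$. The next lemma finds a stage at which unusually small norms have been averaged out.

**Lemma 4.2.** *There is a stage $\mathcal P_0$ with the following properties. If $\delta\ge C_1\lambda$, it has a distinguished member $A_*$ with $|A_*\triangle I_1|=O(\lambda)$; otherwise no member is distinguished. Call the undistinguished members atoms. The atoms that are not singletons have total size $O(\lambda)$. Every atom $\alpha$ has $\tau_\alpha\ge T_2-\lambda_1$, where $0\le\lambda_1=O(\lambda)$.*

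*Proof.* Suppose first that $\delta<C_1\lambda$. Take the stage just before the first regular merge. At most $2N$ points lie in nonsingleton clusters. The two participants have $\tau\ge T_1-2\lambda$, so the height is at least $T_1-4\lambda$. Lemma 4.1 gives the required bound for all other clusters.

Now let $\delta\ge C_1\lambda$. Take the stage just before the first regular merge of the form $(\{i\},B)$ with $i\in I_2$. Such a merge exists because $n_2>2N$. At this stage at most $2N$ points of $I_2$ lie in nonsingleton clusters. The weight of $t_i$ in $\tau(\{i\},B)$ is at least $1/2$, so the height satisfies $h\ge T_1+\delta/2-4\lambda$.

By (4.3) and (4.6), two typical clusters with $p\le1/4$ would have

$$w\le4N+T_1+\delta/4+4\lambda<h.$$

So this stage has at most one such cluster. The remaining clusters contain at most $|Z|+6N<n_1$ points of $I_1$. Hence there is exactly one, which we call $A_*$. The assertions about sizes follow.

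We have $\tau_{A_*}\le h-2\lambda$. For an atom $\alpha$, combine $h\le w(\alpha,A_*)$ with (4.3), $s\le\omega$, and (4.5) applied at $h-2\lambda$. This gives

$$\tau_\alpha\ge h-2\lambda-2|\alpha|\ge h-O(\lambda).$$

It remains to show that $h\ge T_2-O(\lambda)$. We know that $t_i\ge T_2-2\lambda$ and

$$h+2\lambda\ge(bt_i+\tau_B)/(b+1).$$

If $B$ is an atom, substitute $\tau_B\ge h-O(\lambda)$. If $B=A_*$, substitute $\tau_B\ge T_2-\delta-2\lambda$ and use $b\ge n_1/2\ge\delta/2$. ∎

Every cluster containing $A_*$ has at least $n_1/2>|Z|$ points of $I_1$, and so it is typical.

### 4.3 Behavior (B$_r$)

In case (2) we have $\Delta\le1-\kappa$ and $\delta=n_1\ge C_1\lambda$. Consider a merge of $B$ and $B'$ after $\mathcal P_0$, at height $h$, that does not involve the current cluster $A\supseteq A_*$. Suppose that it is regular and that $p_B,p_{B'}\ge1-\eta$.

Put $q=1-p_A$, so that $q\ge\kappa/2$ and $aq\le n_1=\delta$. Typicality and (4.3) give

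$$h-\tau_A\ge q\delta-\eta\delta-6\lambda.$$

Since $(p_A-p_B)(p_A-p_{B'})\le q^2+\eta^2$, Lemma 4.1 gives

$$h-\tau_A\le(1-\kappa)q\delta+4\eta n+5\sqrt{n\lambda}.$$

Thus

$$\kappa^3n/2\le\kappa q\delta\le\kappa^3n/8+6\lambda+5\sqrt{n\lambda},$$

which is impossible for large $C_0$.

The clusters disjoint from $A_*$ with $p<1-\eta$ have a union of size at most $|I_1\setminus A_*|/\eta=O(\lambda)$. Hence all but $O(\lambda)$ of the merges after $\mathcal P_0$ involve the cluster containing $A_*$. All but $O(\lambda)$ points of $I_2$ are singletons in $\mathcal P_0$. So (B$_r$) holds with the cluster $A_*$ and $r=O(\lambda)$.

### 4.4 The main estimate

From now on we are in case (1), so $\Delta=1$. Let $\mathcal P(h)$ be the stage obtained from $\mathcal P_0$ by performing all further merges of height at most $h$. Any two of its members have $w>h$. Put $H=T_2+8\lambda$. If $A_*$ exists and $C_0$ is large, then

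$$H-\tau_A\le\delta+10\lambda\le(1-\kappa/2)\,a\qquad\text{for every cluster }A\supseteq A_*. \tag{4.7}$$

Consider the clusters $Q$ that occur at some stage from $\mathcal P_0$ to $\mathcal P(H)$ and are unions of atoms. Let $h_Q$ be the smaller of $H$ and the height of the merge in which $Q$ participates; for the whole sample put $h_Q=H$. Put $S(Q)=|Q|p_Q(1-p_Q)$, and call $Q$ *bad* if

$$S(Q)+(h_Q-\tau_Q)_+\ge\eta|Q|.$$

A bad cluster is either mixed, or has an average squared norm small enough to attract distant clusters.

**Lemma 4.3.** *The union $U$ of the bad clusters has size $O(\lambda)$.*

*Proof.* Put $\theta=\eta/4$. Call a union of atoms *ripe* at $h$ if each of its atoms has $\tau_\alpha\le h-\theta$. Let $L(h)$ count the ripe members of $\mathcal P(h)$ that lie in a maximal bad cluster $Q$ with $h_Q>h$. The function $L$ vanishes outside $J=[T_2-\lambda_1,H]$, an interval of length $O(\lambda)$. We bound $\int L$ from below and from above.

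*Step 1: lower bound.* Let a maximal bad cluster $Q$ be built from $k$ atoms by merges of heights $w_1,\dots,w_{k-1}\le h_Q$. For any merge,

$$s=S(A\cup B)-S(A)-S(B),\qquad \tau(A,B)=\tau_A+\tau_B-\tau_{A\cup B}.$$

Summing (4.2) with $\gamma=1/2$ over these merges gives

$$\sum_jw_j\ge\frac12\Big(S(Q)-\sum_\alpha S(\alpha)\Big)+\sum_\alpha\tau_\alpha-\tau_Q-2\sum_j\varepsilon_j. \tag{4.8}$$

For $h<h_Q$, the set $Q$ consists of $1+\#\{j:w_j>h\}$ members of $\mathcal P(h)$. At most $\#\{\alpha\subseteq Q:\tau_\alpha+\theta>h\}$ of them are not ripe. Integrating the difference over $h<h_Q$, we see that $Q$ contributes to $\int L$ at least

$$h_Q+\sum_jw_j-\sum_\alpha\min\{\tau_\alpha+\theta,h_Q\}\ \ge\ h_Q+\sum_jw_j-\sum_\alpha\tau_\alpha-k\theta+(\tau_Q-h_Q)_+.$$

Here we used $\sum_\alpha(\tau_\alpha-h_Q)_+\ge(\tau_Q-h_Q)_+$. By (4.8), the right side is at least

$$\tfrac12S(Q)+(h_Q-\tau_Q)_+-\theta|Q|-\tfrac12\sum_\alpha S(\alpha)-2\sum_j\varepsilon_j.$$

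Since $Q$ is bad, the first three terms total at least $\eta|Q|/4$. We now sum over $Q$. Lemma 4.2 gives $\sum_\alpha S(\alpha)=O(\lambda)$. At most $|U|$ merges are involved, so (4.4) gives $\sum\varepsilon_j\le\sqrt{2\lambda|U|}$. Therefore

$$\frac\eta4|U|\le\int_JL(h)\,dh+O(\lambda)+2\sqrt{2\lambda|U|}. \tag{4.9}$$

*Step 2: removing the effect of inner products.* For a point $i$ in an atom $\alpha$, write $g_i=h-\tau_\alpha$. The average of $g_i$ over a union $A$ of atoms is $g_A=h-\tau_A$. Put $F_{ij}=2(E_{ij}^2+\xi_i^2\xi_j^2)$ and

$$\Phi(h)=\sum_{i,j\in U:\ g_i,g_j\ge\theta}\frac{F_{ij}}{g_ig_j}.$$

Since $g_ig_j\ge\min(g_i,g_j)^2$ in this sum,

$$\int_{\mathbb R}\Phi(h)\,dh\le\sum_{i,j}F_{ij}\int_\theta^\infty y^{-2}dy\le2\lambda/\theta.$$

For two clusters $A,B$ counted by $L(h)$, put $G=h-\tau(A,B)=\sum_ig_iv_i^2>0$. The Cauchy–Schwarz inequality gives

$$\varepsilon^2\le G^2\sum_{i,j\in A\cup B}\frac{F_{ij}}{g_ig_j}.$$

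Remove pairs of clusters with $\varepsilon\ge G/2$, one pair after another, until none is left. Each removed pair accounts for at least $1/4$ of the value $\Phi(h)$, through terms used by no other pair. So at most $8\Phi(h)$ clusters are removed.

Any two remaining clusters satisfy $h<w\le2s+\tau(A,B)+G/2$, and hence $s>G/4$. By (4.5),

$$(p_A-p_B)^2>\frac14\Big(\frac{g_A}a+\frac{g_B}b\Big). \tag{4.10}$$

*Step 3: counting the remaining clusters.* Define

$$\Psi(h)=\sup_{y>0}\ y^{-1}\#\{i\in U:|g_i|\le y\}.$$

At least half of the points of a ripe cluster $A\subseteq U$ have $0<g_i\le2g_A$. Thus $a/2\le2g_A\Psi(h)$. By (4.10), the values $p_A\in[0,1]$ of the remaining clusters are more than $(8\Psi(h))^{-1/2}$ apart. It follows that

$$L(h)\le1+8\Phi(h)+\sqrt{8\Psi(h)}.$$

We use the Hardy–Littlewood maximal inequality [9, Theorem 7.4]: for a finite measure $\rho$ on $\mathbb R$, the set of $h$ with $\sup_{y>0}\rho([h-y,h+y])/(2y)>x$ has Lebesgue measure at most $3\rho(\mathbb R)/x$. Apply it to the measure with mass $|\alpha|$ at $\tau_\alpha$ for each atom $\alpha\subseteq U$. It gives $|\{\Psi>x\}|\le6|U|/x$. Kolmogorov's standard argument then yields

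$$\int_J\sqrt{\Psi(h)}\,dh\le\int_0^\infty\min\{|J|,6|U|/x^2\}\,dx=2\sqrt{6|U||J|}.$$

Inserting these bounds in (4.9) gives $|U|\le O(\lambda)+O(\sqrt{\lambda|U|})$. Hence $|U|=O(\lambda)$. ∎

**Lemma 4.4.** *We have $M:=\sum_{A\in\mathcal P(H)}m(A)=O(\lambda)$.*

*Proof.* At $\mathcal P_0$ the sum $\sum m(A)$ is $O(\lambda)$. A merge raises it by at most $\min(a,b)$, and leaves it unchanged if the participants have the same majority. Merges inside bad clusters raise it by at most $|U|$ in total. The same is true of merges in which a maximal bad cluster participates.

It remains to consider merges, at heights $h\le H$, whose participants have different majorities and are not bad. Suppose that the sum is at most $\eta n_1$ just before such a merge. A participant that is a union of atoms has $m(A)/a\le2\eta$ and $(h-\tau_A)/a\le\eta$. A participant containing $A_*$ has $m(A)/a\le2\eta$ and satisfies (4.7). Hence

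$$s\ge(1-4\eta)^2\omega,\qquad h-\tau(A,B)\le(1-\kappa/2+\eta)\,\omega.$$

Now (4.2) with $\gamma=\eta$ gives

$$\varepsilon/\eta\ge(\kappa/2-10\eta)\,\omega\ge\kappa\min(a,b)/8.$$

Since $\min(a,b)\le\min(a,b)^2$, (4.4) shows that these merges contribute at most $128\lambda/(\kappa\eta)^2$ in total.

All the contributions add up to $O(\lambda)$, which is less than $\eta n_1$ for large $C_0$. By induction over the merges, the supposition holds throughout. ∎

### 4.5 Behavior (A$_r$)

By (4.3), two typical members of $\mathcal P(H)$ satisfy $H<2s+T_2+4\lambda$, that is, $s>2\lambda$. By (4.6), at most one typical member with a given majority has $m(A)\le2\lambda$. So $\mathcal P(H)$ has at most $2+M/(2\lambda)=O(1)$ typical members.

Put $\Gamma=100/(\kappa\eta)$, and start with $r=|Z|+M+\lambda+\lambda_1$. As long as some remaining typical member has size less than $\Gamma r$, discard it and replace $r$ by $(1+\Gamma)r$. This stops after $O(1)$ steps, so the final $r$ is $O(\lambda)$. Call the surviving typical members *cores*. Each core has size at least $\Gamma r$. At most $r$ points lie outside the cores or are minority points of a core. Since $n_1,n_2>r$, cores of both majorities exist.

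Consider the first merge that brings together cores of different majorities. Call its participants $A_1,A_2$, where $A_k$ has majority $I_k$. Just before this merge, every cluster containing a core has size at least $\Gamma r$, is typical, and has at most $r$ minority points. By (4.3) and (4.6), two such clusters with the same majority would have

$$w\le T_2+6r. \tag{4.11}$$

A union of atoms has $\tau\ge T_2-\lambda_1$, and at most one of $A_1,A_2$ contains $A_*$. So (4.5) and (4.7) give

$$\tau(A_1,A_2)\ge T_2-\lambda_1-(1-\kappa/2)\,\omega.$$

Also $s\ge(1-4\eta)^2\omega$ and $\omega\ge\Gamma r/2$. By (4.2) with $\gamma=\eta$,

$$w(A_1,A_2)\ge T_2+\kappa\omega/4-\lambda_1-2\lambda/\eta>T_2+6r. \tag{4.12}$$

The algorithm chooses a pair of least height, so no pair as in (4.11) exists. Thus $A_k$ contains every core with majority $I_k$, and (A$_r$) holds.

Finally, $\omega\ge(\min(n_1,n_2)-r)/2$, so (4.12) gives

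$$w(A_1,A_2)\ge T_2+\kappa\min(n_1,n_2)/8-O(\lambda).$$

A third current cluster $B$ would have size at most $r$, and hence $w(B,A_2)\le2r+\max_it_i+2\lambda$. Under the stated bound on $\max_it_i$, this is less than $w(A_1,A_2)$ for large $C_0$. So no third cluster exists. This completes the proof of Proposition 4.1. ∎

### 4.6 Proof of Theorem 3.2

Let $\boldsymbol e_0,\dots,\boldsymbol e_R$ be orthonormal, and put $\boldsymbol\mu_1=\boldsymbol 0$ and $\boldsymbol\mu_2=\boldsymbol e_0$. In both populations, let $\boldsymbol z=\boldsymbol 0$ with probability $\pi$. Otherwise let $\boldsymbol z$ be uniform on $\{\pm\sqrt T\boldsymbol e_j:1\le j\le R\}$. Then

$$\Delta=1,\qquad K=\pi(1-\pi)T^2,\qquad V\le T^2/R,\qquad \mathrm{tr}(\boldsymbol\Sigma_2)\le T.$$

We use the following observation. A cluster $W$ that meets both participants of a merge contains both. Hence any merge not inside $W$ leaves at least $m(W)$ exceptions in $W$, and any merge inside $W$ leaves at least $n-|W|$ exceptions.

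(1) Take $\pi=0$, $T=1$ and $R=\lceil n^2/\ell\rceil$, and put $q=1/(2R)$. Let $Y$ count the values of $\boldsymbol z$ that occur exactly once in each of the two samples. For large $n$,

$$\mathbb EY=n_1n_2q(1-q)^{n-2}>\ell/11,$$

$$\mathbb E[Y(Y-1)]\le(n_1n_2q)^2(1-2q)^{n-4}\le(1+o(1))(\mathbb EY)^2.$$

By Chebyshev's inequality, $Y>\ell/20$ with probability tending to $1$. The two observations sharing such a value are at distance $1$ from each other, and at distance at least $\sqrt2$ from all others. By reducibility, they are merged with each other under each of the three linkages. So every merge leaves at least $\min\{Y,n-2\}$ exceptions.

In (2) and (3), take $R=n^4$. With probability tending to $1$, the nonzero $\boldsymbol z_i$ are pairwise orthogonal. Put $W_k=\{i\in I_k:\boldsymbol z_i=\boldsymbol 0\}$ and $W=W_1\cup W_2$.

(2) Take $\pi=\ell/n$ and $T=\ell$, so that $|W_k|=(1/2+o_P(1))\ell$. Ward's method first forms $W_1$ and $W_2$ at height $0$. Then $w(W_1,W_2)=(1/4+o_P(1))\ell$, while every other pair has $w\ge\ell/2$. So $W$ is a cluster, and every merge leaves at least $(1/2-o_P(1))\ell$ exceptions.

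(3) Take $\pi=\ell/(4n)$ and $T=2$, so that $|W_k|=(1/8+o_P(1))\ell$. Distances within $W$ are at most $1$, and all other distances are at least $\sqrt2$. So $W$ is a cluster for both single and average linkage, which proves the assertion for average linkage. Each point outside $W$ is at distance $\sqrt2$ from $W$, and at distance at least $2$ from the other points outside $W$. Single linkage therefore adds these points one at a time, and every merge leaves at least $n/2-1$ exceptions. ∎

**Remark 4.1.** The extra condition $K/(n\Delta^2)\to0$ in Corollary 3.1(1) is also optimal. For fixed $c>0$, take $T=n$, $R=n^4$ and $\pi=1-c/n$. Then $K\le cn$, and (C-i) and (C-ii) hold. With probability tending to $ce^{-c}$, exactly one $\boldsymbol z_i$ is nonzero. Every pair involving this observation has $w\ge n/2$, and every other pair has $w\le n/4$. The last merge then only attaches this one observation.
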